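# Cooperative Bandits under Oblivious Adversarial Activations: with Many Arms, the Independence Number Gives the Minimax Regret up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents on a graph who play nonstochastic $k$-armed bandits. The feedback of an active agent travels for $d$ hops and is then dropped. Existing regret bounds in terms of the $d$-th independence number $\alpha_d$ require stochastic or simultaneous activations. We remove this requirement. Against an oblivious adversary who chooses at most $S$ activations and agent-specific losses, our algorithm has expected network regret $\widetilde O(\sqrt{(\alpha_dk+\beta_d)S}+Nd)$, where $\beta_d\le\alpha_dN$ does not depend on $k$. For $k\ge N$ and $S\ge\max\{\alpha_dk,Nd^2\}$, the minimax regret is therefore $\widetilde\Theta(\sqrt{\alpha_dkS})$ on every graph. On Erdős–Rényi graphs with $d=1$ and multiple activations, the bound is tight up to logarithms for every $k$. Agents use only the arms that others pull, and never the losses that others observe.

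**Keywords:** multiarmed bandits, multiagent learning, adversarial activations, independence number, regret minimization

## 1. Introduction

The servers of a distributed learning system rarely receive requests in a regular way. Traffic comes in bursts, some servers stay idle for long periods, and the best decision varies between regions. A server may also be fed observations that say little about its own requests. Does sharing bandit feedback still help under these conditions?

We study this question in the protocol of Cesari and Della Vecchia (2021). In round $t$, each agent $v$ of an active set $\mathcal A_t$ pulls an arm $I_t(v)\in[k]$. Its feedback reaches the set $\mathcal N_d(v)$ of agents within distance $d$, at a speed of one edge per round. We allow the loss vector $\ell_{t,v}\in[0,1]^k$ to depend on the agent. The regret of a group $\mathcal U$ of agents is

$$
R(\mathcal U)=\mathbb E\sum_t\sum_{v\in\mathcal A_t\cap\mathcal U}\ell_{t,v}(I_t(v))-\min_{i\in[k]}\sum_t\sum_{v\in\mathcal A_t\cap\mathcal U}\ell_{t,v}(i). \tag{1}
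$$

The network regret is $R=R(\mathcal V)$, where $\mathcal V$ is the set of all $N$ agents.

Call a set of agents *independent* if its members are pairwise more than $d$ apart. With $\mathcal I$ ranging over independent sets, define

$$
\alpha_d=\max_{\mathcal I}|\mathcal I|,\qquad \beta_d=\max_{\mathcal I}\sum_{v\in\mathcal I}|\mathcal N_d(v)| .
$$

The neighborhoods of a maximal independent set cover $\mathcal V$, so $N\le\beta_d\le\alpha_d\max_v|\mathcal N_d(v)|$.

For common losses and one i.i.d. activation per round, Cesari and Della Vecchia obtain regret $O(\sqrt{\alpha_dkT}+\sqrt{dT\log k})$. Their reduction needs the rounds in which an agent pays to be a random sample of the rounds it hears about. Without this property, the known remedy is to split the network into cliques and learn separately in each. On a typical dense graph this gains only a logarithmic factor over not communicating, although the independence number is $O(\log N)$.

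We show that the independence number still governs the cost of exploration. For all activations and losses fixed in advance, with at most $S$ activations in total, our algorithm achieves

$$
R=\widetilde O\Big(\sqrt{(\alpha_dk+\beta_d)S}+Nd\Big). \tag{2}
$$

Here $\widetilde O$ hides powers of $\log(NkS)$. The same run gives this guarantee to every group $\mathcal U$ against that group's own best arm. Every algorithm has worst-case regret $\Omega(\min\{S,\sqrt{(\alpha_dk+N)S}\})$.

Section 3 presents two single-agent tools. Section 4 builds the network algorithm from them and proves (2). Section 5 proves the lower bound and identifies the cases in which the bounds match.

## 2. Related work

Cesa-Bianchi, Gentile and Mansour (2019) proved independence-number bounds for cooperative nonstochastic bandits with all agents active in every round. Cesari and Della Vecchia (2021) and Cesa-Bianchi, Cesari and Della Vecchia (2024) extended such bounds to stochastic activations. In these works the agents share a loss sequence and pool their observations.

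The closest work on adversarial activations is Cesa-Bianchi, Cesari and Monteleoni (2020), which assumes full information. They show that agents who treat all feedback alike can suffer linear regret. They also obtain $O(\sqrt{\bar\chi T})$ from a partition into $\bar\chi$ cliques. With bandit feedback, that method has leading term $\sqrt{\bar\chi kT}$. Take $d=1$, one activation per round, and a uniformly random graph. The clique method then gives $\sqrt{NkT}$ up to logarithms, whereas (2) gives $\sqrt{(k+N)T}$.

Hsieh et al. (2022), Gatmiry and Schneider (2024) and the preprint arXiv:2612.33697 study general patterns of available losses or gradients. Achddou et al. (2024) handle adversarial activations with gradient feedback by letting agents fetch models from inactive neighbors, which our protocol does not allow. Guarantees for an unknown group of agents go back to Awerbuch and Kleinberg (2008), and to Christiano (2016) for full information. Both allow unrestricted communication.

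Several of our ingredients are borrowed.

- Algorithm 1 combines Prod with multiple learning rates (Gaillard et al., 2014), the bias of Exp3.P (Auer et al., 2002), and a weight floor in the spirit of fixed share (Herbster and Warmuth, 1998). Lattimore (2015) studies bandit guarantees that differ between arms.
- Algorithm 2 is a change detector of Shiryaev–Roberts type (see Shin et al., 2024).
- Chawla et al. (2020) use arm recommendations in stochastic bandits. Boursier and Perchet (2019) communicate through pulls. Peng and Zhang (2023) use random pools of experts to save memory.

Our main step is to charge an agent's regret to its probability of recommending the best arm, while every agent makes only polylogarithmically many recommendations.

## 3. Single agent with several learning rates

Consider one agent over at most $S$ steps $n=1,2,\dots$, with loss vectors $\ell_n\in[0,1]^k$. We write $\mathbb E_n$ for expectation given everything that happened before step $n$. Fix

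$$
0<\gamma\le1/500,\qquad \varepsilon=250\gamma,\qquad L\ge2\log_2S+2 .
$$

An interval of steps is *dyadic* if it has the form $\{j2^h+1,\dots,(j+1)2^h\}$. Dyadic intervals have at most $L$ different lengths, and every interval is a disjoint union of at most $L$ of them. The proofs for this section are in Appendix A.

### 3.1 A learner with one rate per ticket

A *ticket* $\sigma$ has a fixed rate $x_\sigma>0$. It may be opened between two steps, and it then stays open. Before each step, an open ticket proposes an arm or a distribution over arms, whose mean loss we denote by $\ell_n(\sigma)$.

We assume that some ticket is open from the start and that the open rates sum to at most $\gamma$. We also assume that there are at most $e^L/(S+1)$ possible tickets. At each step the learner is *consulted* with probability $1/3$, independently of the past.

---

**Algorithm 1** Learner

**initialization:** a ticket receives weight $W_\sigma=1$ when it is opened.

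At each step, with all sums taken over open tickets:

1. Set $q_\sigma=x_\sigma W_\sigma/\sum_\tau x_\tau W_\tau$ and $p_\sigma=(1-12\sum_\tau x_\tau)q_\sigma+12x_\sigma$.
2. If consulted, draw $\sigma\sim p$, follow its proposal, observe the loss $y$, and set $\hat\ell_\sigma=3y/p_\sigma$. Estimates not set in this way are zero.
3. Whether consulted or not, update every open ticket:

$$
U_\sigma=x_\sigma\Big(\sum_\tau q_\tau\hat\ell_\tau-\hat\ell_\sigma-216\gamma\Big),\qquad W_\sigma\leftarrow W_\sigma\Big(1+U_\sigma+\frac{108x_\sigma^2}{p_\sigma}\Big)+1 .
$$

---

Let $b_n=\sum_\sigma p_\sigma\ell_n(\sigma)$ be the learner's mean loss at step $n$.

**Lemma 1** *Fix a ticket $\sigma$ and an interval $I$. With probability at least $1-e^{-L}$, if $\sigma$ is open throughout $I$, then*

$$
\sum_{n\in I}\big(b_n-\ell_n(\sigma)-\varepsilon\big)\le\frac{2L}{x_\sigma}.
$$

### 3.2 Detecting an arm that beats the learner

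A *scout* has an arm $i$ and a rate $x\in[e^{-L},\gamma]$. It may be started between two steps. It compares its arm with a learner and does not affect that learner. Let $\hat b_n$ be three times the learner's observed loss if the learner is consulted, and zero otherwise. Thus $\mathbb E_n\hat b_n=b_n$.

---

**Algorithm 2** Scout

**initialization:** $Y=x$.

At each step:

1. Set $\rho=x\big(12+\min\{Y,1/(2\gamma)\}\big)$.
2. With probability $\rho/3$, pull $i$ and set $\hat\ell=3\ell_n(i)/\rho$. Otherwise set $\hat\ell=0$.
3. Set $U=x(\hat b_n-\hat\ell-\varepsilon)$ and $Y\leftarrow Y(1+U)+54x$.
4. If $Y\ge e^{10L^2}$, raise an *alarm* and stop.

---

Note that $\rho\le x/\gamma$. The next lemma says that a scout is cheap, detects large advantages, and raises no false alarm.

**Lemma 2** *If the scout runs for $\nu$ steps, then, summing over these steps,*

$$
\mathbb E\sum_n\rho_n\big(\ell_n(i)-b_n\big)\le67x\,\mathbb E\nu. \tag{3}
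$$

*Moreover, with probability at least $1-2S^2e^{-L}$, both of the following hold.*

*(a) If the scout runs throughout an interval $I$ without raising an alarm, then $\sum_{n\in I}(b_n-\ell_n(i)-2\varepsilon)<12L^2/x$.*

*(b) If it raises an alarm, then it ran throughout some dyadic interval $J$ with $\sum_{n\in J}(b_n-\ell_n(i)-\varepsilon)\ge8L/x$.*

We call the interval in (b) a *witness* of the alarm.

## 4. From a single agent to the network

Let $G=(\mathcal V,\mathcal E)$ be an undirected graph, and let $k\ge2$ and $d\ge0$. The adversary fixes all sets $\mathcal A_t$ and all vectors $\ell_{t,v}$ in advance, subject to $\sum_t|\mathcal A_t|\le S$. In round $t$:

1. Each $v\in\mathcal A_t$ pulls $I_t(v)$ and observes its loss.
2. A message containing $t$, $v$, the arm and the loss is sent out. It reaches the agents at distance $s\le d$ at the end of round $t+s$.

There is no other communication. Our agents ignore the losses in these messages and use no shared randomness. Agent $v$ knows $N,k,d,S,|\mathcal N_d(v)|$ and a parameter $\gamma\in[1/S,1/500]$.

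For a sufficiently large absolute constant $c_0$, set

$$
L=\lceil c_0\ln(NkS)\rceil,\qquad \eta=\frac{\gamma}{6L},\qquad C=18L^4,\qquad P=\lceil1/\gamma\rceil .
$$

Let $K_v$ be the least power of two that is at least $k+CL|\mathcal N_d(v)|$. The *rates* of $v$ are $\eta,\eta/2,\dots,\eta/K_v$, and there are at most $L$ of them. For a rate $x$, put $\pi_x=\eta/(K_vx)\le1$.

---

**Algorithm 3** Scout and Recommend (run by agent $v$)

**initialization:** Create an empty queue and a list with $K_v$ positions. For every position $e$ and rate $x$, draw independent bits $\zeta_{e,x}$ and $\xi_{e,x}$, each with mean $\pi_x$. Create two copies of Algorithm 1, the *main* learner and the *second* learner. Give the second learner a ticket of rate $\eta$ that proposes the main learner's current distribution over arms. Fill the first $k$ positions with the $k$ arms.

**When position $e$ is filled with arm $i$**, do the following for each rate $x$.

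1. If $\zeta_{e,x}=1$, open a ticket with arm $i$ and rate $x$ in the main learner.
2. If $\xi_{e,x}=1$, open such a ticket in the second learner, and start a scout of rate $x$ that compares $i$ with the main learner.

Ignore a bit if acting on it would bring the total rate of the bits acted on above $5L\eta$.

**When active**, repeat a cycle of $P$ activations called *steps*, followed by two activations called a *beacon*.

1. At a step, choose one of three modes uniformly at random.
   - Mode 1: consult the main learner.
   - Mode 2: consult the second learner.
   - Mode 3: select at most one running scout, each with its probability $\rho$, and pull its arm. If none is selected, pull an arm drawn from the main learner's distribution and discard the loss.

   Then update both learners and all running scouts. For each of the first $C$ alarms of each rate, add the scout's arm to the back of the queue.
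2. At a beacon, if the queue is empty, pull arm 1 and then arm 2. Otherwise remove the arm $i$ at the front and pull it twice. We then say that $v$ *recommends* $i$.

**At the end of round $t+d$**, append to the list each arm recommended by a beacon completed in round $t$ by an agent of $\mathcal N_d(v)$, including $v$ itself.

---

Simultaneous alarms and recommendations are processed in a fixed order. Each agent recommends at most $CL$ times, so no list overflows. The rates in each learner sum to at most $\gamma$, and the probabilities in mode 3 sum to at most one. The main learner has a ticket from the start because $\pi_x=1$ for the smallest rate.

The idea of the analysis, ignoring logarithms, is as follows. Suppose that the best arm beats $v$ by $r$ while it occupies about $c$ positions of $v$'s list. A scout of rate about $1/r$ would notice, and the expected number of such scouts is about $c\gamma r/K_v$. The recommendations made by agents holding about $c$ copies split into $O(c)$ independent sets. Comparing these two counts bounds the sum of the regrets. The argument fails when other arms exhaust the quota of $C$ alarms. We show that the second learner then gains enough to cancel the regret.

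We index the steps of agent $v$ by $n=1,\dots,n_v$ and write $\ell_n$ for their loss vectors. Both $n_v$ and these vectors are deterministic. Let $b_n$ and $b'_n$ be the mean losses of the main and second learners. Write $\ell_J(i)=\sum_{n\in J}\ell_n(i)$.

Let $\Omega$ be the event that the following hold for every agent.

- **(G1)** $\sum_{e,x}x(\zeta_{e,x}+\xi_{e,x})\le5L\eta$, so no bit is ignored.
- **(G2)** The conclusions of Lemmas 1, 2(a) and 2(b) hold for both learners and for all tickets, scouts and intervals.
- **(G3)** Take any dyadic $J$, rate $x$ and arm $i$. Consider the positions filled before $J$ with an arm $j$ such that $\ell_J(j)\le\ell_J(i)$. If at least $L$ of them have $\xi_{e,x}=1$, then one of them has $\zeta_{e,x}=1$.

**Lemma 3** *If $c_0$ is large enough, then $\delta=\mathbb P(\Omega^c)$ satisfies $\delta\,(S+L\sum_vK_v^2)\le1$.*

**Proof** We have $K_v\le2(k+18NL^5)$, and any fixed polynomial in $N,k,S,L$ is at most $2^{L/2}$ when $c_0$ is large. In particular, the conditions on $L$ in Section 3 hold.

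Let $Z$ be the sum in (G1) divided by $\eta$. It is a sum of independent variables in $[0,1]$ and has mean at most $2L$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^Z\le e^{4L}$. Hence $\mathbb P(Z>5L)\le e^{-L}$.

For (G3), fix $J,x,i$, and let $\chi_e$ indicate that position $e$ is among those considered. Bits are not used before their position is filled, so $\chi_e$ does not depend on this agent's bits at positions $e'\ge e$. Also

$$
\mathbb E\big[2^{\xi_{e,x}}(1-\zeta_{e,x})\big]=(1+\pi_x)(1-\pi_x)\le1 .
$$

By successive conditioning, the product of $2^{\xi_{e,x}}(1-\zeta_{e,x})$ over the positions with $\chi_e=1$ has mean at most one. A violation makes this product at least $2^L$, so it has probability at most $2^{-L}$.

A union bound over polynomially many events completes the proof. ∎

Let $x_v$ be the smallest rate at which $v$ has at least $C$ alarms. If there is none, set $1/x_v=0$.

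**Lemma 4** *On $\Omega$, every agent $v$ satisfies*

$$
\sum_{n=1}^{n_v}(b'_n-b_n)\le\varepsilon n_v+\frac{2L}{\eta}-\frac{72L^3}{x_v}.
$$

**Proof** If $1/x_v=0$, apply Lemma 1 to the ticket that follows the main learner. Otherwise let $x=x_v$, and choose a witness for each alarm of rate $x$.

We claim that an interval $J$ is chosen fewer than $L$ times. Suppose not. Among the arms of the corresponding scouts, let $i$ maximize $\ell_J(i)$. By (G3), the main learner has a ticket of rate $x$ that is open throughout $J$ and whose arm $j$ satisfies $\ell_J(j)\le\ell_J(i)$. Lemmas 2(b) and 1 then give the contradiction

$$
\frac{8L}{x}\le\sum_{n\in J}(b_n-\ell_n(i)-\varepsilon)\le\sum_{n\in J}(b_n-\ell_n(j)-\varepsilon)\le\frac{2L}{x}.
$$

So there are at least $C/L$ distinct witnesses. Some $m\ge C/L^2=18L^2$ of them have the same length and are therefore disjoint.

On each of these $m$ intervals, compare the second learner with the ticket that was opened together with the scout. This gives $\sum_{n\in J}(b'_n-b_n-\varepsilon)\le2L/x-8L/x$. The remaining steps form at most $m+1$ intervals, on which we compare with the ticket that follows the main learner. Since $x\le\eta$,

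$$
\sum_n(b'_n-b_n-\varepsilon)\le\frac{2L(m+1)}{\eta}-\frac{6Lm}{x}\le\frac{2L}{\eta}-\frac{4Lm}{x}\le\frac{2L}{\eta}-\frac{72L^3}{x}. \qquad ∎
$$

Now fix a nonempty group $\mathcal U$ and an arm $i^*$. For $0\le h<L$, *phase $h$* of agent $v$ consists of the steps at which its list holds at least $2^h$ and fewer than $2^{h+1}$ copies of $i^*$. Phases are intervals, and they partition the steps.

Let $I_{v,h}$ be phase $h$ without its last $D=CLP+d$ steps. It is empty if the phase has at most $D$ steps. Define

$$
r_{v,h}=\sum_{n\in I_{v,h}}\big(b_n-\ell_n(i^*)-2\varepsilon\big),
$$

$$
F_{v,h,x}=\big\{r_{v,h}\ge12L^2/x,\text{ and $v$ has fewer than $C$ alarms of rate $x$}\big\}.
$$

Let $\mathcal K$ be the maximum of $\sum_{v\in\mathcal I}K_v$ over independent sets $\mathcal I\subseteq\mathcal U$.

**Lemma 5** *For every $h$,*

$$
\sum_{v\in\mathcal U}\sum_x\frac{\mathbb P(F_{v,h,x})}{x}\le\frac{3\mathcal K}{\eta}.
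$$

**Proof** Consider a recommendation of $i^*$ by $v\in\mathcal U$, completed in round $t$. Call it *early* if $v$'s list holds at most $2^{h+1}$ copies of $i^*$ after the additions of round $t+d$. Let $M_v$ be the number of early recommendations by $v$.

*Early recommendations are few.* Say that two early recommendations conflict if their authors are within distance $d$ of each other. This includes the case of equal authors. Order the recommendations by completion time. If $v$ completes one in round $t$, then each conflicting predecessor has added a copy of $i^*$ to $v$'s list by the end of round $t+d$. So each has fewer than $2^{h+1}$ conflicting predecessors, and greedy coloring uses at most $2^{h+1}$ colors. The authors in a color class are distinct and form an independent set. Hence, in every run,

$$
\sum_{v\in\mathcal U}K_vM_v\le2^{h+1}\mathcal K. \tag{4}
$$

*Regret produces early recommendations.* Fix $v\in\mathcal U$, a position $e$ and a rate $x$. Let $\sigma$ be the scout associated with $\xi_{e,x}$. Let $F_\sigma$ be the event that $F_{v,h,x}$ holds and position $e$ holds $i^*$ at the first step of $I_{v,h}$. Let $E_\sigma$ be the event that an alarm of $\sigma$ results in an early recommendation. We prove

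$$
\pi_x\,\mathbb P(F_\sigma)\le\mathbb P(E_\sigma)+\delta. \tag{5}
$$

We first fix a representation of the randomness. At every step, use separate random variables for the mode, for each learner's draws, and for the draws of mode 3. To select a scout, draw a uniform point in $[0,1]$. A scout of rate $x'$ owns a segment of length $x'/\gamma$, and is selected if the point falls in the initial part of length $\rho$ of its segment. Reserve the rightmost segment for $\sigma$, and assign the other segments from the left as their scouts start. The segments are disjoint because $5L\eta+\eta\le\gamma$. This representation gives the run its correct law.

Given an outcome $\omega$, let $\omega'$ be the same outcome with $\xi_{e,x}$ set to one. We claim that

$$
\omega\in F_\sigma\ \text{ and }\ \omega'\in\Omega\quad\Longrightarrow\quad\omega'\in E_\sigma. \tag{6}
$$

By (G1), no bit is ignored in either run. The bit $\xi_{e,x}$ directly affects only $\sigma$ and the second learner of $v$. A main learner uses only mode 1 pulls, a scout uses only mode 1 pulls and its own pulls, and lists are affected only by beacons. Therefore, until $\sigma$ raises an alarm, the two runs have the same lists, main learners, queues and other scouts.

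Let $I$ be the interval $I_{v,h}$ of the run $\omega$. Suppose that in $\omega'$ the scout $\sigma$ has raised no alarm by the end of $I$. Then it runs throughout $I$ with arm $i^*$, and

$$
\sum_{n\in I}(b_n-\ell_n(i^*)-2\varepsilon)\ge12L^2/x
$$

holds in both runs. This contradicts Lemma 2(a). So $\sigma$ raises an alarm at some step $n\le\max I$. Up to and including that step there are fewer than $C$ other alarms of rate $x$, so $i^*$ enters the queue.

The queue receives at most $CL$ items in total, and step $n+D$ exists. Hence the beacon for this item is completed before step $n+CLP$, say in round $t$. The two queues differ only at this item or behind it. So all other beacons in the network completed by round $t$ agree in the two runs.

Step $n+D$ takes place after round $t+d$, and in $\omega$ it still belongs to phase $h$. After the additions of round $t+d$, the list of $v$ therefore holds fewer than $2^{h+1}$ copies of $i^*$ in $\omega$. It holds at most one more in $\omega'$. This proves (6).

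The outcome $\omega'$ has the law of $\omega$ conditioned on $\xi_{e,x}=1$. Thus (6) gives

$$
\mathbb P(F_\sigma)\le\mathbb P(E_\sigma\cup\Omega^c\mid\xi_{e,x}=1)\le\frac{\mathbb P(E_\sigma)+\delta}{\pi_x},
$$

which is (5).

*Combining the counts.* On $F_{v,h,x}$, the event $F_\sigma$ holds for at least $2^h$ positions $e$. Summing (5) over positions and rates yields

$$
2^h\sum_x\pi_x\mathbb P(F_{v,h,x})\le\mathbb EM_v+\delta LK_v .
$$

Multiply by $K_v$, use $K_v\pi_x=\eta/x$, and sum over $v\in\mathcal U$. By (4) and Lemma 3,

$$
2^h\eta\sum_{v\in\mathcal U}\sum_x\frac{\mathbb P(F_{v,h,x})}{x}\le2^{h+1}\mathcal K+1\le3\cdot2^h\mathcal K. \qquad ∎
$$

For the main theorem, define $\alpha_d(\mathcal U)$ and $\beta_d(\mathcal U)$ like $\alpha_d$ and $\beta_d$, but maximizing only over independent sets contained in $\mathcal U$. Let $S_{\mathcal U}$ be the number of activations of agents in $\mathcal U$.

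**Theorem 6** *There is an absolute constant $c$ such that the following holds. Suppose that all agents run Algorithm 3 with $\gamma\in[1/S,1/500]$. For every graph, all activations and losses fixed in advance with $\sum_t|\mathcal A_t|\le S$, and every $\mathcal U\subseteq\mathcal V$,*

$$
R(\mathcal U)\le c\left(\gamma S_{\mathcal U}+\frac{L^4\big(k\,\alpha_d(\mathcal U)+L^5\beta_d(\mathcal U)\big)}{\gamma}+|\mathcal U|\,dL\right).
$$

**Proof** Assume that $\mathcal U$ is nonempty, and let $i^*$ attain the minimum in (1). Fix $v\in\mathcal U$. Its conditional expected loss at step $n$ is

$$
b_n+\frac13(b'_n-b_n)+\frac13\sum_{\text{running scouts }\sigma}\rho_\sigma\big(\ell_n(i_\sigma)-b_n\big),
$$

where $i_\sigma$ is the arm of $\sigma$. The rates of the scouts sum to at most $\gamma$. By (3), the last term therefore contributes at most $23\gamma n_v$ in expectation over all steps. Beacons contribute at most $2n_v/P\le2\gamma n_v$ to the regret. Hence

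$$
R(\mathcal U)\le25\gamma S_{\mathcal U}+\sum_{v\in\mathcal U}\mathbb EX_v,\qquad X_v=\sum_n(b_n-\ell_n(i^*))+\frac13\sum_n(b'_n-b_n). \tag{7}
$$

We next show that, on $\Omega$,

$$
r_{v,h}\le\frac{12L^2}{\eta}+\frac{24L^2}{x_v}+24L^2\sum_x\frac{\mathbb I\{F_{v,h,x}\}}{x}. \tag{8}
$$

This is clear if $r_{v,h}<12L^2/\eta$. Otherwise, let $x$ be the smallest rate with $r_{v,h}\ge12L^2/x$. From the start, the main learner has a ticket with arm $i^*$ and rate $\eta/K_v$. By Lemma 1, $x$ is therefore larger than this rate. So $x/2$ is also a rate, and $r_{v,h}<24L^2/x$. Now either $F_{v,h,x}$ holds, or there are at least $C$ alarms of rate $x$ and then $x_v\le x$. Both cases give (8).

There are $L$ phases, and at most $LD$ steps lie outside the intervals $I_{v,h}$. Thus

$$
\sum_n(b_n-\ell_n(i^*))\le2\varepsilon n_v+LD+\sum_hr_{v,h}.
$$

Summing (8) over $h$ produces the term $24L^3/x_v$. It is cancelled by one third of the negative term in Lemma 4. On $\Omega$ we obtain

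$$
X_v\le3\varepsilon n_v+LD+\frac{13L^3}{\eta}+24L^2\sum_{h,x}\frac{\mathbb I\{F_{v,h,x}\}}{x}.
$$

Outside $\Omega$ we use $\sum_vX_v\le2S$, which contributes at most $2S\delta\le2$. Lemma 5 now gives

$$
\sum_{v\in\mathcal U}\mathbb EX_v\le3\varepsilon S_{\mathcal U}+|\mathcal U|\Big(LD+\frac{13L^3}{\eta}\Big)+\frac{72L^3\mathcal K}{\eta}+2 .
$$

To finish, substitute this into (7) together with

$$
\eta=\frac{\gamma}{6L},\quad D\le\frac{36L^5}{\gamma}+d,\quad \mathcal K\le2k\,\alpha_d(\mathcal U)+36L^5\beta_d(\mathcal U),\quad |\mathcal U|\le\beta_d(\mathcal U).
$$

The last inequality holds because the neighborhoods of a maximal independent subset of $\mathcal U$ cover $\mathcal U$. ∎

### 4.1 Adversarial activations

Let $B=L^4(\alpha_dk+L^5\beta_d)$. The following tuning uses $B$, or an upper bound on it.

**Corollary 7** *With $\gamma=\min\{\sqrt{B/S},1/500\}$, the network regret against any oblivious adversary satisfies*

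$$
R=O\Big(L^2\sqrt{\alpha_dkS}+L^{9/2}\sqrt{\beta_dS}+NdL\Big).
$$

**Proof** If $\sqrt{B/S}\le1/500$, apply Theorem 6 with $\mathcal U=\mathcal V$. Otherwise $R\le S\le500\sqrt{BS}$. ∎

The same bound holds for all $R(\mathcal U)$ at once, since every term in Theorem 6 is monotone in $\mathcal U$.

### 4.2 Random activations

**Corollary 8** *Suppose that the activations and losses over $T$ rounds have any joint distribution that is independent of the agents' randomness, and that $\mathbb E\sum_t|\mathcal A_t|=QT$. With $S=NT$ and $\gamma=\min\{\sqrt{B/(QT)},1/500\}$,*

$$
\mathbb ER=\widetilde O\Big(\sqrt{(\alpha_dk+\beta_d)QT}+Nd\Big).
$$

**Proof** Condition on the activations and losses, apply Theorem 6, and take expectations. If $\gamma=1/500$, use $\mathbb ER\le QT\le500\sqrt{BQT}$ instead. ∎

For $k\ge\beta_d/\alpha_d$, this recovers up to logarithms the term $\sqrt{\alpha_dkQT}$ that is known for i.i.d. activations and common losses, without either assumption.

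## 5. Lower bound and minimax regret

Let $R^*$ be the minimax network regret of the protocol in Section 4, against oblivious adversaries with at most $S$ activations. Let $R_1^*\le R^*$ be its value when at most one agent is active per round. The lower bounds below follow from standard constructions. They allow the agents to know the graph and the activations, and to share randomness.

**Theorem 9** *For every graph and all $k\ge2$, $d\ge0$ and $S\ge1$,*

$$
R^*_1=\Omega\Big(\min\big\{S,\sqrt{\alpha_dkS}\big\}\Big),\qquad R^*=\Omega\Big(\min\big\{S,\sqrt{(\alpha_dk+N)S}\big\}\Big).
$$

**Proof** Take an independent set of size $a=\min\{\alpha_d,S\}$. Activate each member $n=\lfloor S/a\rfloor$ times, one agent per round. No member receives a message from another.

Draw an arm $i^*$ uniformly, and let $\Delta=\frac18\min\{1,\sqrt{k/n}\}$. Let the losses be independent Bernoulli variables with mean $1/2-\Delta$ for $i^*$ and $1/2$ for the other arms. By Lemma A.1 of Auer et al. (2002), averaged over $i^*$, the expected number of pulls of $i^*$ by any single-agent strategy is at most

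$$
\frac nk+\frac n2\sqrt{-\frac nk\ln(1-4\Delta^2)}\le\frac n2+\frac{n}{2\sqrt8}<0.7n .
$$

The expected network regret is therefore at least $0.3\,a\Delta n$, which proves the first bound.

Next, activate $a'=\min\{N,S\}$ agents together for $n'=\lfloor S/a'\rfloor$ rounds. In each round, give them a common vector of independent fair bits. Every pull has expected loss $1/2$, while the best arm has expected cumulative loss $n'/2-\Omega(\sqrt{n'})$. The regret is $\Omega(a'\sqrt{n'})=\Omega(\min\{S,\sqrt{NS}\})$. Taking the larger of the two bounds proves the second claim. ∎

**Corollary 10** *Assume $S\ge\max\{\alpha_dk,N,Nd^2\}$.*

*(a) On every graph, if $k\ge\max_v|\mathcal N_d(v)|$, and in particular if $k\ge N$, then both $R^*$ and $R_1^*$ are $\widetilde\Theta(\sqrt{\alpha_dkS})$.*

*(b) Let $d=1$, and let $G$ be an Erdős–Rényi graph with any edge probability $p>0$. With probability $1-O(1/N)$, for every $k\ge2$, we have $R^*=\widetilde\Theta(\sqrt{(\alpha_1k+N)S})$.*

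**Proof** The assumption gives $Nd\le\sqrt{NS}$. In case (a) we have $N\le\beta_d\le\alpha_dk$, so Corollary 7 matches Theorem 9.

For (b), a Chernoff bound shows that all degrees are at most $2Np+2\ln N$, except with probability $1/N$. The expected number of independent sets of size $s$ is at most $(Ne^{-p(s-1)/2})^s$. So $\alpha_1\le\min\{N,1+4\ln N/p\}$, again except with probability $1/N$. Together these give

$$
\beta_1\le\alpha_1(1+2Np+2\ln N)=O(N\ln N),
$$

and the two bounds match. ∎

On general graphs with few arms, a gap remains between $N$ in the lower bound and $\beta_d$ in the upper bound. Our analysis also does not cover adaptive adversaries or semi-bandit feedback.

## Appendix A. Proofs for a single agent

Both proofs use the following consequence of Markov's inequality.

**Lemma 11** *Let $U_n$ be determined by the end of step $n$, with $|U_n|\le1/2$. For a fixed interval $I$, each of the following holds with probability at least $1-e^{-L}$:*

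$$
\sum_{n\in I}\ln(1+U_n)\le\sum_{n\in I}\mathbb E_nU_n+L, \tag{9}
$$

$$
\sum_{n\in I}\mathbb E_nU_n\le\sum_{n\in I}\ln\big(1+U_n+6\,\mathbb E_n[U_n^2]\big)+L. \tag{10}
$$

**Proof** Write $\mu=\mathbb E_nU_n$ and $s=\mathbb E_n[U_n^2]$. The factors $(1+U_n)e^{-\mu}$ are positive and have conditional mean at most one. Markov's inequality applied to their product gives (9).

For (10), we have $1+U_n+6s\ge(1+U_n)(1+4s)$ and $(1+U_n)^{-1}\le1-U_n+2U_n^2$. Since $\mu\le1/2$,

$$
\mathbb E_n\frac1{1+U_n+6s}\le\frac{1-\mu+2s}{1+4s}\le1-\mu\le e^{-\mu}.
$$

Now apply Markov's inequality to the product of the factors $e^\mu/(1+U_n+6s)$. ∎

When we apply this lemma, the variables are taken to be zero at steps where the ticket is not open or the scout is not running.

### A.1 Proof of Lemma 1

We have $p_\sigma\ge q_\sigma/2$ and $p_\sigma\ge12x_\sigma$. Therefore $\sum_\tau q_\tau\hat\ell_\tau\le6$ and $x_\sigma\hat\ell_\sigma\le1/4$. Together with $216\gamma\le1$, this gives $|U_\sigma|\le1/2$. In particular, all weights remain at least one.

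Let $A=\sum_\sigma x_\sigma W_\sigma$. Then

$$
\sum_\sigma W_\sigma U_\sigma=-216\gamma A,\qquad \sum_\sigma W_\sigma\frac{108x_\sigma^2}{p_\sigma}=108A\sum_\sigma\frac{q_\sigma x_\sigma}{p_\sigma}\le216\gamma A .
$$

So the multiplicative part of the update does not increase the total weight. Each ticket adds one unit when it is opened and one unit per step. The total weight thus never exceeds $e^L$.

Next, $\mathbb E_n[(\sum_\tau q_\tau\hat\ell_\tau)^2]\le12$, $\mathbb E_n[\hat\ell_\sigma^2]\le3/p_\sigma$, and $\mathbb E_n\hat\ell_\sigma=\ell_n(\sigma)\le1$. Using $(y-z)^2\le y^2+z^2$ for $y,z\ge0$, we get

$$
\mathbb E_n[U_\sigma^2]\le x_\sigma^2\big(12+\mathbb E_n[(\hat\ell_\sigma+1)^2]\big)\le\frac{18x_\sigma^2}{p_\sigma}.
$$

Each update therefore multiplies $W_\sigma$ by at least $1+U_\sigma+6\mathbb E_n[U_\sigma^2]$. Since $1\le W_\sigma\le e^L$, inequality (10) gives

$$
x_\sigma\sum_{n\in I}\Big(\sum_\tau q_\tau\ell_n(\tau)-\ell_n(\sigma)-216\gamma\Big)\le2L .
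$$

The lemma follows because $b_n\le\sum_\tau q_\tau\ell_n(\tau)+12\gamma$ and $228\gamma\le\varepsilon$. ∎

### A.2 Proof of Lemma 2

Since $\rho\ge12x$ and $\hat b_n\le3$, we have $|U|\le1/2$. Hence $Y\ge x$ at all times. Write $Y^+$ for the updated value of $Y$, and let $\kappa=1/(2\gamma)$.

*Inequality (3).* The function $\phi(y)=\int_0^y\min\{1,\kappa/z\}\,dz$ is concave, nonnegative and 1-Lipschitz. Thus

$$
\phi(Y^+)\le\phi(Y)+\min\{Y,\kappa\}\,U+54x .
$$

Sum this over the steps at which the scout runs. Using $\phi(x)\le x$ and $\mathbb E_nU\le x(b_n-\ell_n(i))$, we obtain

$$
\mathbb E\sum_nx\min\{Y_n,\kappa\}\big(\ell_n(i)-b_n\big)\le55x\,\mathbb E\nu .
$$

The remaining term $12x$ in $\rho$ adds at most $12x\,\mathbb E\nu$.

*Part (a).* Let $U'=U-108\gamma x$. Since $\varepsilon+108\gamma\le1$, we have $|U'|\le1/2$ and

$$
\mathbb E_n[U'^2]\le x^2\big(\mathbb E_n[\hat b_n^2]+\mathbb E_n[(\hat\ell+1)^2]\big)\le x^2(6+3/\rho)\le9x^2/\rho .
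$$

It follows that

$$
6Y\,\mathbb E_n[U'^2]\le\frac{54xY}{\min\{Y,\kappa\}}\le54x+108\gamma xY,
$$

and so $Y^+\ge Y(1+U'+6\mathbb E_n[U'^2])$. If the scout runs throughout $I$ without an alarm, then $Y$ starts $I$ at $e^{-L}$ or above and ends it below $e^{10L^2}$. Inequality (10) gives

$$
x\sum_{n\in I}\big(b_n-\ell_n(i)-\varepsilon-108\gamma\big)\le10L^2+2L<12L^2 .
$$

This implies (a), because $108\gamma\le\varepsilon$.

*Part (b).* Unrolling the recursion expresses $Y$ as a sum of at most $S+1$ terms. Each is a coefficient of size at most $54x\le1$ times a product of factors $1+U_n$ over a possibly empty interval in which the scout ran. At an alarm, one of these intervals $I$ has product at least $e^{10L^2-L}$. By (9),

$$
x\sum_{n\in I}\big(b_n-\ell_n(i)-\varepsilon\big)\ge10L^2-2L\ge8L^2 .
$$

Split $I$ into at most $L$ dyadic intervals. One of them contributes at least $8L$, and it is the required witness.

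A union bound over the two inequalities and at most $S^2$ intervals gives the stated probability. ∎
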